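# A Short Proof that Independent Mechanism Analysis is Generic

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Mechanism Analysis (IMA) asks that the latent sources of a nonlinear mixture act on the observations in mutually orthogonal directions. Ghosh et al. (2023) justify this requirement by a genericity theorem: a randomly sampled, smoothed piecewise-affine map into a high-dimensional space has a small global IMA contrast with high probability. We give a short and elementary proof of this theorem. The main observation is that the Jacobian has independent, isotropic columns at *every* point, including where the affine pieces are blended. One exponential moment of one random matrix then controls the global contrast, by Jensen's inequality. The proof needs no concentration theorem, no determinant perturbation bound and no decomposition of the domain. It also gives a stronger bound, with explicit constants that do not depend on the grid, the smoothing width or the source distribution.

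## 1 Introduction

In nonlinear Independent Component Analysis, independence alone does not determine the latent sources (Hyvärinen and Pajunen, 1999). Independent Mechanism Analysis (IMA; Gresele et al., 2021) adds a geometric requirement: the partial derivatives of the mixing function should be orthogonal. Violations are measured at a point by the *local IMA contrast*, and on average by the *global IMA contrast*.

Ghosh et al. (2023) carried IMA over to $d$ sources and $m\ge d$ mixtures. Besides excluding certain spurious solutions, they gave a *genericity theorem*, which is our subject. It states that a mixing function assembled from independent isotropic vectors has a small global contrast, except with probability exponentially small in $m$. In related work, Buchholz and Schölkopf (2024, App. J) show that certain Gaussian random functions are close to local isometries. Their result concerns a different model and a different functional.

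The only earlier argument we know for the genericity theorem is the original one. It bounds pairwise inner products by Lévy's lemma, takes a union bound over pairs, and passes to determinants through an inequality of Brent et al. (2014). It then splits the domain into affine cells and smoothing layers. The contrast is shown to be finite on the layers, using linear independence of all sampled vectors, and the layers are discarded as their width shrinks. As written, the last step applies the estimate for a single matrix to the maximum of the contrast over the domain. Justifying this by a union bound over cells would add a factor that depends on the grid.

We avoid these steps by fixing a point before looking at the randomness. At a fixed point, each Jacobian column is a deterministic linear combination of its own independent isotropic vectors, so it is isotropic too. The local contrast therefore has the same law everywhere, and averaging over points cannot increase its exponential moments.

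The tools are classical. The factorization of a random Gram determinant into beta variables is of Bartlett type (Bartlett, 1933; Rouault, 2007, Prop. 2.1). Such determinants were studied by Dixon (1984) and Abbott and Mulders (2001), and their moments are known exactly (Rouault, 2007, §2.2.2; Kunszenti-Kovács et al., 2021, Lemma 3). Using Jensen's inequality to handle an average of dependent variables is a device of Hoeffding (1963, §5). Our contribution is to see that these tools apply directly to the smoothed map. We derive what we need from them, and use no lemma of Ghosh et al.

**Structure and Main Contributions:**

- §2 recalls the contrasts, the sampling procedure and the theorem to be proved.
- §3.1 bounds the exponential moments of the local contrast.
- §3.2 shows that this bound applies at every point and deduces the genericity theorem in a stronger form.
- §3.3 describes the thresholds for which the original inequality can hold.

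## 2 Background

We assume $d\ge2$, since the contrast of a single nonzero column is zero.

**Definition 1** (IMA contrasts; Gresele et al., 2021; Ghosh et al., 2023). For $\mathbf J\in\mathbb R^{m\times d}$ with columns $\mathbf J_1,\dots,\mathbf J_d$, let
$$
c(\mathbf J)=\sum_{k=1}^d\log\|\mathbf J_k\|-\tfrac12\log\det(\mathbf J^\top\mathbf J),
$$
with $c(\mathbf J)=\infty$ if the rank is less than $d$. For a $C^1$ map $\mathbf f$ with Jacobian $\mathbf J_{\mathbf f}$ and a source distribution $p_{\mathbf s}$, the local and global contrasts are
$$
c_{\rm IMA}(\mathbf f,\mathbf s)=c(\mathbf J_{\mathbf f}(\mathbf s)),
\qquad
C_{\rm IMA}(\mathbf f,p_{\mathbf s})=\int c_{\rm IMA}(\mathbf f,\mathbf s)\,p_{\mathbf s}(d\mathbf s).
$$

By Hadamard's inequality, both take values in $[0,\infty]$.

**Definition 2** (Sampled mixing function; Ghosh et al., 2023, §5.2). Fix a grid width $0<h\le 1$ and a smoothing width $0<\epsilon\le h$, and put $p=\lceil1/h\rceil+1$. Let $\sigma$ be the nondecreasing $C^1$ function
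$$
\sigma(x)=\begin{cases}0,&x\le-\epsilon,\\ \frac12+\frac12\sin\frac{\pi x}{2\epsilon},&-\epsilon<x\le\epsilon,\\ 1,&x>\epsilon.\end{cases}
$$
Draw vectors $\mathbf v_{t,k}$, for $1\le t\le p$ and $1\le k\le d$, independently from a spherically symmetric density on $\mathbb R^m$. Define $\mathbf f:[0,1]^d\to\mathbb R^m$ by $\mathbf f(\mathbf s)=\sum_{k=1}^d\mathbf f_k(s_k)$, where
$$
\mathbf f_k(x)=\sum_{t=1}^p\Big(\big(x-(t-1)h\big)\mathbf v_{t,k}+h\sum_{i<t}\mathbf v_{i,k}\Big)\Big(\sigma\big(x-(t-1)h\big)-\sigma(x-th)\Big).\tag{1}
$$

Ghosh et al. write $\tilde{\mathbf f}_\epsilon$ for this map. They use $\delta$ both for the grid width and for the threshold below, whereas we let the two vary independently.

**The genericity theorem.** The final theorem of Ghosh et al. (2023, §5.2) states that, for $m\gg d$, small $\epsilon$ and any finite density $p_{\mathbf s}$ on $[0,1]^d$,
$$
\Pr\big[C_{\rm IMA}(\mathbf f,p_{\mathbf s})\le\delta\big]\ \ge\ 1-\min\Big\{1,\ \exp\Big(2\log d-\kappa(m-1)\frac{\delta^2}{d^2}\Big)\Big\}.\tag{2}
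$$
The detailed statement accompanying their proof (their App. B) has $\delta<1/2$. Their main text says only $\delta>0$, and we treat large thresholds in §3.3.

The constant $\kappa$ is the unspecified absolute constant in Lévy's inequality $\Pr[|g-\mathbb Eg|>t]\le e^{-\kappa(m-1)t^2}$ for 1-Lipschitz functions $g$ on the sphere. Any such constant is at most $1/2$: take $g$ to be a coordinate and $t=x/\sqrt{m-1}$, let $m\to\infty$, and compare with the Gaussian tail. It therefore suffices to prove (2) with $\kappa=1$.

## 3 Genericity of IMA from Pointwise Isotropy

We call a random matrix *column-isotropic* if its columns are independent, spherically symmetric and almost surely nonzero. The columns need not have the same law. We first bound the contrast of such a matrix, and then check that the Jacobian of $\mathbf f$ is one. Complete proofs are in App. A.

### 3.1 Moments of the local IMA contrast

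**Lemma 1.** *Let $m\ge d+2$ and let $\mathbf J\in\mathbb R^{m\times d}$ be column-isotropic. For every $\theta\in(0,1)$,*
$$
\mathbb E\exp\big(\theta(m-d-1)\,c(\mathbf J)\big)\le(1-\theta)^{-d(d-1)/4}.
$$

The volume spanned by the normalized columns is a product of independent heights. Each height contributes a one-dimensional integral, which we bound by a linear substitution.

### 3.2 Tails of the global IMA contrast

**Lemma 2.** *The map $\mathbf f$ of Defn. 2 is $C^1$, and $\mathbf J_{\mathbf f}(\mathbf s)$ is column-isotropic for every fixed $\mathbf s\in[0,1]^d$.*

Different columns are built from disjoint families of the vectors $\mathbf v_{t,k}$. The only thing to check is that the coefficients in a column do not all vanish. A telescoping sum shows that they add up to at least $1/2$.

**Theorem 3** (Genericity of IMA). *Let $\mathbf f$ be sampled as in Defn. 2 with $m\ge d+2$, and let $p_{\mathbf s}$ be any fixed probability distribution on $[0,1]^d$. For all $\delta>0$ and $\theta\in(0,1)$,*
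$$
\Pr\big[C_{\rm IMA}(\mathbf f,p_{\mathbf s})>\delta\big]\le(1-\theta)^{-d(d-1)/4}\,e^{-\theta(m-d-1)\delta}.\tag{3}
$$
*In particular, (2) holds with $\kappa=1$ whenever $m\ge2d+1$ and $0<\delta\le1$.*

The exponent in (3) is of order $m\delta$, compared with $m\delta^2/d^2$ in (2). No limit in $\epsilon$ is taken, and $p_{\mathbf s}$ may even be concentrated on the smoothing layers. The proof uses only the conclusion of Lemma 2, so it also covers the random linear maps of Ghosh et al. (2023, §5.1).

### 3.3 The range of thresholds

Inequality (3) holds for every threshold. Inequality (2) cannot, because its exponent is quadratic in $\delta$.

**Proposition 4.** *Fix $d\ge2$, $\kappa>0$ and $\delta>0$.*

*(i) If $\delta<d^2/\kappa$, then (2) holds for all $m\ge m_0(d,\kappa,\delta)$, for every $p_{\mathbf s}$ and all choices in Defn. 2.*

*(ii) If $\delta>d^2/\kappa$ and $\epsilon<h/2$, there is a bounded product density $p_{\mathbf s}$ for which (2) fails for all large $m$.*

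Part (i) is immediate from (3). Thus, whatever value is given to $\kappa$, Thm. 3 yields (2) for all thresholds below the point at which it becomes false. The proof is in App. B.

## 4 Conclusion

The genericity of IMA follows from the law of the Jacobian at a single point. Smoothing leaves the law of its column directions unchanged, and Jensen's inequality makes the dependence between different points irrelevant. This proves the theorem of Ghosh et al. (2023) with explicit constants and a faster rate, uniformly over grids and smoothing widths.

## References

- J. Abbott and T. Mulders. How tight is Hadamard's bound? *Experimental Mathematics* 10(3), 2001.
- M. S. Bartlett. On the theory of statistical regression. *Proceedings of the Royal Society of Edinburgh* 53, 1933.
- R. P. Brent, J. H. Osborn and W. D. Smith. Bounds on determinants of perturbed diagonal matrices. Preprint, 2014.
- S. Buchholz and B. Schölkopf. Robustness of nonlinear representation learning. *ICML*, 2024. arXiv:2503.15355.
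- J. D. Dixon. How good is Hadamard's inequality for determinants? *Canadian Mathematical Bulletin* 27, 1984.
- S. Ghosh, L. Gresele, J. von Kügelgen, M. Besserve and B. Schölkopf. Independent mechanism analysis and the manifold hypothesis. arXiv:2312.13438, 2023.
- L. Gresele, J. von Kügelgen, V. Stimper, B. Schölkopf and M. Besserve. Independent mechanism analysis, a new concept? *NeurIPS*, 2021.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.
- A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12, 1999.
- D. Kunszenti-Kovács, L. Lovász and B. Szegedy. Random homomorphisms into the orthogonality graph. arXiv:2105.03657, 2021.
- A. Rouault. Asymptotic behavior of random determinants in the Laguerre, Gram and Jacobi ensembles. *ALEA* 3, 2007. arXiv:math/0607767.

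---

# APPENDIX

## Overview

- App. A contains the whole proof of the genericity theorem.
- App. B treats large thresholds and injectivity. Neither is used in App. A.

## A Proofs of the results in §3.1 and §3.2

We use one textbook distributional fact. If $X\sim\chi^2_j$ and $Y\sim\chi^2_{l}$ are independent, then $X/(X+Y)$ has the beta density, proportional to $t^{j/2-1}(1-t)^{l/2-1}$ on $(0,1)$. Throughout, $n=m-d-1$.

### A.1 Proof of Lemma 1

The normalized columns $\mathbf u_1,\dots,\mathbf u_d$ are independent and uniform on the unit sphere. For $1\le j<d$, let $T_j$ be the squared length of the projection of $\mathbf u_{j+1}$ onto the span of $\mathbf u_1,\dots,\mathbf u_j$. The volume spanned by the $\mathbf u_k$ is $e^{-c(\mathbf J)}$. Computing it as base times height gives
$$
e^{-2c(\mathbf J)}=\prod_{j=1}^{d-1}(1-T_j).\tag{4}
$$

Condition on $\mathbf u_1,\dots,\mathbf u_j$. Their span almost surely has dimension $j$, since a proper subspace meets the sphere in a null set. Writing $\mathbf u_{j+1}$ as a normalized standard Gaussian vector shows that $T_j$ has density proportional to
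$$
t^{j/2-1}(1-t)^{a},\qquad a=\frac{m-j-2}{2}\ge\frac n2 .
$$
This law does not depend on the conditioning, so the $T_j$ are independent.

Put $\eta=1-\theta$. Bernoulli's inequality $(1-t)^\eta\le1-\eta t$ and the substitution $r=\eta t$ give
$$
\int_0^1t^{j/2-1}(1-t)^{\eta a}\,dt
\le\int_0^1t^{j/2-1}(1-\eta t)^{a}\,dt
\le\eta^{-j/2}\int_0^1r^{j/2-1}(1-r)^a\,dr .
$$
Dividing by the last integral, we obtain
$$
\mathbb E(1-T_j)^{-\theta n/2}\le\mathbb E(1-T_j)^{-\theta a}\le\eta^{-j/2}.
$$
Multiplying over $j$ and using (4) gives $\mathbb Ee^{\theta n\,c(\mathbf J)}\le\eta^{-d(d-1)/4}$. $\square$

### A.2 Proof of Lemma 2

Collecting terms in (1) gives $\mathbf f_k(x)=\sum_t\phi_t(x)\mathbf v_{t,k}$ with deterministic $C^1$ functions $\phi_t$. So $\mathbf f$ is $C^1$, and the $k$-th column of $\mathbf J_{\mathbf f}(\mathbf s)$ is
$$
\sum_{t=1}^p\phi_t'(s_k)\,\mathbf v_{t,k}.
$$
The columns involve disjoint families of independent vectors, so they are independent. Applying one orthogonal matrix to all the $\mathbf v_{t,k}$ preserves their joint law, so each column is spherically symmetric.

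To compute $\sum_t\phi_t$, replace every vector in (1) by the scalar $1$. The first bracket becomes $x$, and the sum telescopes:
$$
\sum_t\phi_t(x)=x\big(\sigma(x)-\sigma(x-ph)\big).\tag{5}
$$
For $x\in[0,1]$ we have $x-ph\le-h\le-\epsilon$, where $\sigma$ and $\sigma'$ vanish. Hence
$$
\sum_t\phi_t'(x)=\sigma(x)+x\sigma'(x)\ge\tfrac12 .
$$
Some coefficient $\phi_t'(s_k)$ is therefore nonzero. The corresponding vector has a density and is independent of the others, so the column is almost surely nonzero. $\square$

### A.3 Proof of Theorem 3

The local contrast is a nonnegative Borel function of $\mathbf s$ and the sampled vectors. Let $q=\Pr[C_{\rm IMA}(\mathbf f,p_{\mathbf s})>\delta]$. We apply Markov's inequality, then Jensen's inequality with Tonelli's theorem, and then Lemmas 1 and 2:
$$
e^{\theta n\delta}\,q
\le\mathbb E\,e^{\theta n\,C_{\rm IMA}(\mathbf f,p_{\mathbf s})}
\le\int\mathbb E\,e^{\theta n\,c(\mathbf J_{\mathbf f}(\mathbf s))}\,p_{\mathbf s}(d\mathbf s)
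\le(1-\theta)^{-d(d-1)/4}.
$$
This is (3).

Now let $m\ge2d+1$ and $\delta\le1$, so that $2n\ge m-1$ and $\delta\ge\delta^2$. Since $q\le1$ and $4/d^2\le1$, inequality (3) with $\theta=1/2$ gives
$$
q\le q^{4/d^2}\le2\exp\Big(-\frac{2n\delta}{d^2}\Big)\le d^2\exp\Big(-(m-1)\frac{\delta^2}{d^2}\Big).
$$
Together with $q\le 1$, this is (2) with $\kappa=1$. $\square$

## B Complements

### B.1 Proof of Proposition 4

(i) Choose $\theta$ with $\kappa\delta/d^2<\theta<1$. As $m$ grows, the right side of (3) decays exponentially at rate $\theta\delta>\kappa\delta^2/d^2$. It is therefore at most $d^2e^{-\kappa(m-1)\delta^2/d^2}$ once $m\ge m_0(d,\kappa,\delta)$.

(ii) Let $p_{\mathbf s}$ be uniform on $(\epsilon,h-\epsilon)^d$. On this cube $\mathbf f(\mathbf s)=\sum_ks_k\mathbf v_{1,k}$ is linear. By (4), $C_{\rm IMA}(\mathbf f,p_{\mathbf s})\ge-\frac12\log B$, where $B=1-T_1$. The density of $B$ is $Z^{-1}b^{(m-3)/2}(1-b)^{-1/2}$, with $Z\le\int_0^1(1-b)^{-1/2}db=2$. Hence
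$$
\Pr\big[C_{\rm IMA}(\mathbf f,p_{\mathbf s})>\delta\big]\ge\frac12\int_0^{e^{-2\delta}}b^{(m-3)/2}\,db=\frac{e^{-(m-1)\delta}}{m-1}.
$$
If $\delta>d^2/\kappa$, this exceeds $d^2e^{-\kappa(m-1)\delta^2/d^2}$ for all large $m$. $\square$

The same example shows that the exponential rate $\delta$, approached in (3) as $\theta\to1$, cannot be improved.

### B.2 Injectivity of the sampled functions

Identity (5) also shows that $\mathbf f$ is a valid mixing function when $m\ge pd$. In that case the vectors $\mathbf v_{t,k}$ are almost surely linearly independent. The value $\mathbf f(\mathbf s)$ then determines every coefficient $\phi_t(s_k)$, and hence every sum $\sum_t\phi_t(s_k)=s_k\sigma(s_k)$. Since $x\sigma(x)$ is strictly increasing on $[0,1]$, it determines $\mathbf s$.

On the same event, the Jacobian columns at every point are nontrivial combinations of disjoint sets of linearly independent vectors, so they have rank $d$. Thus $\mathbf f$ is almost surely a $C^1$ embedding of the cube.
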